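# Remember or Refit: The Cost of Tracking a Joint Logistic Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner that compresses binary feedback can drift away from the regularized logistic fit to its whole history. It can prevent this by keeping more state or by rereading the history. We study the trade-off on arbitrary streams of $n$ answers. Every estimate must lie within a constant Hessian-norm distance of the joint fit, and the dimension satisfies $d/\log n\to\infty$ and $d=n^{o(1)}$. Let $S$ be the least memory, in bits, that suffices with $R\le\sqrt n$ refits. For features in a cube and parameters in an $\ell_1$ ball of any fixed radius, we prove $S(R+1)^2=n^{1+o(1)}$. A learner that never refits therefore needs nearly linear memory. For features in the Euclidean unit ball and parameters of norm at most a constant $B$, we prove $S(R+1)=n^{1/2+o(1)}$ when $B\le\pi$. This second law fails for every $B>\pi$, where our bounds do not match. The lower bounds cover all randomized algorithms with unlimited computation. The upper bounds use a deterministic tracker that certifies its error without reading the history. Memory $n^{o(1)}$ suffices without refits if instead $d=o(\log n)$ or, with high probability, if the answers come from one fixed logistic user.

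## 1 Introduction

A personalized system may collect thousands of answers from one user. Fitting all of them jointly requires access to the complete record. A recursive Gaussian update needs only a mean and a precision matrix, but it approximates each old answer at an estimate that later answers may overturn.

The DUAL learner (Anonymous, 2027) faces this choice for acceptability and comparison feedback. Its authors bound the Hessian-norm distance between the recursive mean and the joint fit, and use that bound to trigger refits in a pilot study. The bound applies to any history, including one from a drifting or misspecified user. However, evaluating it requires the full-history gradient and Hessian, and the number of refits is not analyzed.

How often must a learner return to its history, and can a better summary make this unnecessary? We study this question over all possible summaries. The paper makes three contributions.

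1. **A lower bound for every tracker.** With cube features, bounded $\ell_1$ parameter norm and $d/\log n\to\infty$, constant accuracy on all streams requires $S(R+1)^2\ge n^{1-o(1)}$ (Theorem 4). The logit bound may be any positive constant. A learner with $n^{o(1)}$ bits needs $n^{1/2-o(1)}$ refits.
2. **A matching certified tracker.** A weighted sample of past questions and one stored gradient attain this trade-off when $d=n^{o(1)}$ (Theorem 3). The certificate uses only the retained state, and a refit is one gradient pass.
3. **The limits of the barrier.** Euclidean bounds reduce the memory to its square root exactly when the parameter radius is at most $\pi$ (Corollary 5). The barrier disappears in dimension $o(\log n)$, and for a correctly specified user under any adaptive questioning rule (Proposition 6).

## 2 Related Work

**Recursive learning and certificates.** Gaussian recursions have statistical guarantees under stochastic assumptions (de Vilmarest & Wintenberger, 2021; Lee et al., 2026; Anonymous, 2027). DUAL's Proposition 2 and its refit pilot supply our accuracy measure and our question. Mavrothalassitis et al. (2024) count the gradient evaluations needed to minimize every prefix of a finite sum, with the data always accessible. We count retained bits and returns to the data.

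**Space lower bounds.** The closest optimization result we know is due to Andoni et al. (2020). They prove that minimizing a regularized average hinge loss to error $e$ in one pass needs $\Omega(e^{-1/2})$ space in logarithmic dimension. Lower bounds for logistic loss concern relative-error approximation over unbounded parameters, where the loss resembles a hinge (Munteanu et al., 2018; Dexter et al., 2024). Chen et al. (2022) prove memory bounds for continual PAC learning. Our loss is analytic, its logits are bounded, and only its minimizer is requested. We also allow refits at times chosen by the learner. Encoding information in a hypercube Fourier spectrum follows Li et al. (2020), and our sparse probes resemble itemset queries (Liberty et al., 2016).

**Summaries and corrections.** Our tracker combines established tools. These are online leverage scores (Cohen et al., 2016), discrepancy halving with power-series features and layered buffers (Karnin & Liberty, 2019), and a surrogate corrected by a full gradient (Johnson & Zhang, 2013; Shamir et al., 2014). Our low-dimensional result uses the polynomial statistics of Huggins et al. (2017). To our knowledge, the matching memory–refit laws and the threshold at $\pi$ are new.

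## 3 Problem Formulation

**Streams and the joint fit.** A stream consists of designs $z_t\in\mathbb R^d$ and answers $r_t\in\{0,1\}$ for $t=1,\dots,n$, where $n\ge2$ and $d\le n$. Design coordinates are integer multiples of $n^{-3}$. We assume no probabilistic model unless one is stated. We consider two geometries:

$$
\begin{aligned}
\text{cube:}&\quad \|z_t\|_\infty\le1,\qquad \mathcal K=\{\eta:\|\eta\|_1\le B\},\\
\text{Euclidean:}&\quad \|z_t\|_2\le1,\qquad\ \mathcal K=\{\eta:\|\eta\|_2\le B\}.
\end{aligned}
$$

Both give $|z_t^\top\eta|\le B$ on $\mathcal K$. Up to rescaling, DUAL's convergence theorem uses the cube geometry. Define

$$
F_t(\eta)=\tfrac\lambda2\|\eta\|_2^2+\sum_{i\le t}\big[\log(1+e^{z_i^\top\eta})-r_iz_i^\top\eta\big],
\qquad \widehat\eta_t=\arg\min_{\eta\in\mathcal K}F_t(\eta).
$$

This is DUAL's joint fit whenever the unconstrained minimizer lies in $\mathcal K$.

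**Accuracy.** Write $\sigma(u)=1/(1+e^{-u})$, $\kappa=\sigma'(B)$, $\|v\|_V=(v^\top Vv)^{1/2}$, and $V_t=\lambda I+\sum_{i\le t}z_iz_i^\top$. Then

$$
\kappa V_t\preceq\nabla^2F_t(\eta)\preceq V_t\qquad(\eta\in\mathcal K).\tag{1}
$$

An output $\mu_t$ is *accurate* if $\|\mu_t-\widehat\eta_t\|_{V_t}\le\varepsilon$. By (1), this distance is within a constant factor of the Hessian-norm distance on $\mathcal K$. Constant $\varepsilon$ thus permits an error comparable to one Laplace-posterior standard deviation in each direction.

**Trackers and refits.** A tracker retains $S$ bits between steps. At step $t$ it receives $(t,z_t,r_t)$, updates its state, and outputs $\mu_t$. It cannot reread earlier outputs. It may use unlimited computation, temporary space, and a free random string. It may also *refit*, which gives it unrestricted access to the entire history during that step.

Throughout, $B,\lambda,\varepsilon_0>0$ are fixed and $\varepsilon\ge\varepsilon_0$. Constants $c,C>0$ may depend on them and may change between appearances.

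## 4 A Certified Tracker

Put $\varphi(u)=\log(2\cosh(u/2))$ and $f=\varphi'=\sigma-\frac12$. Observation $i$ contributes $\varphi(z_i^\top\eta)+(\frac12-r_i)z_i^\top\eta$ to $F_t$. Answers therefore enter only through a linear term, and the difficulty lies in remembering the questions.

### 4.1 Choosing which questions to keep

The tracker stores $V_t$ exactly and computes the leverage $\ell_t=z_t^\top V_t^{-1}z_t\le1$. It assigns $z_t$ to class

$$
j=\min\{\lfloor\log_4(1/\ell_t)\rfloor,\ \lceil\log_4n\rceil\}.
$$

Buffer $(j,h)$ holds class-$j$ designs of weight $2^h$. New designs enter at level $h=0$. Whenever a buffer has at least $M$ designs, the tracker *halves* $M$ of them. It removes them, signs them using Lemma 8, and moves the smaller sign class to level $h+1$. With $w_i$ denoting the retained weights, define

$$
C_t(\eta)=\tfrac\lambda2\|\eta\|_2^2+\sum_{i\text{ retained}}w_i\varphi(z_i^\top\eta).
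$$

The capacity $M$ is chosen for a curvature tolerance $\delta$ in Proposition 1.

### 4.2 Deciding when to refit

The tracker also stores its previous output, an anchor $a\in\mathcal K$, and the gradient $g=\nabla F_t(a)$. All three start at zero.

**Procedure 1 (Certified tracking).**

1. Update $V_t$ and the buffers. Add $(\sigma(z_t^\top a)-r_t)z_t$ to $g$.
2. Let $\mu$ minimize $C_t(\eta)+(g-\nabla C_t(a))^\top\eta$ over $\mathcal K$.
3. If $\delta\|\mu-a\|_{V_t}\le\kappa\varepsilon/2$, output $\mu$. Otherwise set $a$ to the previous output, recompute $g$ in one pass over the history, repeat step 2, and output its solution.

Stored vectors are rounded toward zero on a grid of mesh $cn^{-2}$. This uses $O(\log n)$ bits per coordinate and keeps anchors in $\mathcal K$. For small $c$, the accumulated error in $g$ has $V_t^{-1}$-norm at most $\kappa\varepsilon/2$, and rounding an output moves it by at most one in $V_n$-norm.

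## 5 Structural Analysis

Our bounds involve two exponents. In the cube geometry, set $\overline\alpha=\underline\alpha=2$. In the Euclidean geometry, set

$$
\overline\alpha=\max\Big\{1,\frac{2B}{B+\pi}\Big\},\qquad
\underline\alpha=\sup_{\substack{0<\rho<1\\0<s<\pi/2}}
\frac{-\rho\log\rho-(1-\rho)\log(1-\rho)}{\pi s/B-\rho\log\sin s-(1-\rho)\log\cos s}.\tag{2}
$$

**Curvature and certification.** The buffers preserve the Hessian at every feasible parameter, including those that later answers make relevant.

**Proposition 1 (Uniform curvature).** *For $0<\delta<1$, some capacity $M\le C(d\log n)^C\delta^{-\overline\alpha}$ ensures that, for every stream, every $t$, and every $\eta\in\mathcal K$,*

$$
-\delta V_t\preceq\nabla^2C_t(\eta)-\nabla^2F_t(\eta)\preceq\delta V_t.
$$

**Proposition 2 (A certificate without the history).** *With this capacity, the solution in step 2 satisfies*

$$
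\|\mu-\widehat\eta_t\|_{V_t}\le(\delta/\kappa)\|\mu-a\|_{V_t}+\varepsilon/2.
$$

**The memory–refit trade-off.** Bounding the distance traveled by the joint fit limits how often the certificate can fail.

**Theorem 3 (Upper bound).** *In either geometry and for every $R\ge0$, a suitable $\delta$ makes Procedure 1 accurate at every step of every stream, with at most $R$ refits and*

$$
S\le C(d\log n)^C\Big(1+\frac{\sqrt n}{\varepsilon(R+1)}\Big)^{\overline\alpha}.
$$

**Theorem 4 (Lower bound).** *Fix either geometry and $0<\alpha<\underline\alpha$. There are constants $c,C>0$, also depending on $\alpha$, with the following property. Let $S\ge2$ and $d\ge C\log S$. Suppose a randomized $S$-bit tracker is accurate with probability at least $2/3$ for each stream and each step. Then on some stream its expected number $R$ of refits satisfies*

$$
R+1\ge\frac{c\sqrt n}{\varepsilon S^{1/\alpha}}.
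$$

*This remains true if accuracy is required only at steps where the unconstrained minimizer of $F_t$ lies in $\mathcal K$.*

*Proof sketch.* The first $m$ observations hide more than $S$ independent numbers in high-order feature correlations. Later questions steer the joint fit to a random target, where one coordinate of the fit reveals a random linear measurement of those numbers. Steering does not depend on the hidden numbers, so the tracker must remember them or refit. A small design contributes gradient in proportion to its length, but curvature in proportion to its squared length. This permits about $\sqrt{n/m}$ independent probes before the added curvature obscures the signal. Appendix B gives the complete proof.

## 6 Consequences

### 6.1 How much memory does a refit save?

Let $S^*$ be the least memory of a tracker with the $2/3$ accuracy guarantee and at most $R$ expected refits on every stream.

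**Corollary 5 (Two laws and a threshold).** *Let $n\to\infty$ with $d/\log n\to\infty$ and $d=n^{o(1)}$. Put $X=1+\sqrt n/(\varepsilon(R+1))$. Up to factors $n^{o(1)}$, the following bounds hold.*

| Geometry | $S^*$ | $S^*$ for $R=0$ and constant $\varepsilon$ |
|---|---|---|
| Cube, any $B>0$ | $X^2$ | $n$ |
| Euclidean, $B\le\pi$ | $X$ | $\sqrt n$ |
| Euclidean, $B>\pi$ | between $X^{\underline\alpha}$ and $X^{2B/(B+\pi)}$ | between $n^{\underline\alpha/2}$ and $n^{B/(B+\pi)}$ |

*In the last row, $\underline\alpha>1$ and $\underline\alpha\ge2B/(B+8)$.*

*Proof.* Theorem 3 gives the upper bounds. It also gives $\log S^*=O(\log n)$, so Theorem 4 applies for every fixed $\alpha<\underline\alpha$ and large $n$.

In (2), take $s=\rho\to0$. The numerator is $\rho\log(1/\rho)+\rho+O(\rho^2)$, and the denominator is $\rho\log(1/\rho)+\pi\rho/B+O(\rho^2)$. Hence $\underline\alpha\ge1$ always, with strict inequality when $B>\pi$. Taking $\rho=1/2$ and $s=\pi/4$ gives $\underline\alpha\ge2B/(B+\pi^2/(2\log2))\ge2B/(B+8)$. ∎

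The threshold $\pi$ is the distance from the real axis to the nearest pole of the logistic function. Beyond it, the one-pass memory exponent exceeds $1/2$, and it is $1-\Theta(1/B)$ for large $B$.

### 6.2 When is a small state enough?

The lower bound needs both sufficient dimension and departures from a fixed logistic user.

**Proposition 6 (Tracking without refits).** *The following statements hold in either geometry.*

*(a) If $d=o(\log n)$, a deterministic tracker with $n^{o(1)}$ bits and no refits is accurate on every stream.*

*(b) Suppose there is $\eta^\star\in\mathcal K$ such that $\Pr(r_t=1\mid z_t,\text{past})=\sigma(z_t^\top\eta^\star)$ for all $t$. The designs may be chosen by any adaptive rule. A tracker with $C(d\log n)^C$ bits and no refits is accurate at all steps with probability at least $1-1/n$.*

Part (b) requires no coverage condition on the questions. Appendix C proves both parts.

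## 7 Conclusion

For arbitrary answers and dimensions between $\omega(\log n)$ and $n^{o(1)}$, we have determined the memory–refit trade-off up to $n^{o(1)}$ factors in the cube geometry, and in the Euclidean geometry through radius $\pi$. In the cube geometry, a learner that never returns to its data cannot compress them by a polynomial factor.

The exact Euclidean exponent above $\pi$ remains open. Our streams that force many refits use small designs, such as comparisons between similar responses, so a linear coverage assumption may change the trade-off. The lower bounds concern the Hessian-norm distance in DUAL's certificate. They do not address the weaker current-question logit tolerance used in its pilot, or serving mistakes.

## A Proof of the Upper Bound

Both bounds use the classical sine transform and its derivative:

$$
f(u)=\tfrac12\tanh(u/2)=\int_0^\infty\frac{\sin(\omega u)}{\sinh(\pi\omega)}\,d\omega,
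\qquad
\sigma'(u)=\int_0^\infty\frac{\omega\cos(\omega u)}{\sinh(\pi\omega)}\,d\omega.\tag{3}
$$

Put $D=1+d\log(1+n/\lambda)$. The determinant lemma gives $\ell_t=1-\det V_{t-1}/\det V_t$. Since $\|z_t\|_2^2\le d$, the arithmetic–geometric mean inequality yields

$$
\sum_{t\le n}\ell_t\le\log\det(V_n/\lambda)\le D.\tag{4}
$$

### A.1 Perturbation and halving

**Lemma 7.** *If $\mu$ minimizes a differentiable function $\widetilde F$ over $\mathcal K$, then*

$$
\kappa\|\mu-\widehat\eta_t\|_{V_t}\le\|\nabla F_t(\mu)-\nabla\widetilde F(\mu)\|_{V_t^{-1}}.
$$

*Proof.* Put $v=\mu-\widehat\eta_t$. First-order optimality gives $\nabla F_t(\widehat\eta_t)^\top v\ge0\ge\nabla\widetilde F(\mu)^\top v$. By (1),

$$
\kappa\|v\|_{V_t}^2\le(\nabla F_t(\mu)-\nabla F_t(\widehat\eta_t))^\top v\le(\nabla F_t(\mu)-\nabla\widetilde F(\mu))^\top v.
$$

Apply Cauchy–Schwarz. ∎

Taking $\widetilde F=F_{t-1}$ and $\widetilde F=0$ gives, respectively,

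$$
\kappa\|\widehat\eta_t-\widehat\eta_{t-1}\|_{V_t}\le\sqrt{\ell_t},
\qquad
\kappa\|\eta-\widehat\eta_t\|_{V_t}\le\|\nabla F_t(\eta)\|_{V_t^{-1}}\quad(\eta\in\mathcal K).\tag{5}
$$

**Lemma 8.** *Let $M\ge2$ admissible designs satisfy $z_i^\top V^{-1}z_i\le\ell$, where $V\succ0$ and $\ell>0$. There are signs $s_i\in\{\pm1\}$ such that, for all $\eta\in\mathcal K$,*

$$
-\ell\Gamma V\preceq\sum_{i\le M}s_i\sigma'(z_i^\top\eta)z_iz_i^\top\preceq\ell\Gamma V,
\qquad \Gamma=Cd^{3/2}(\log M)^{5/2}M^{1-1/\overline\alpha}.
$$

*Proof.* **1. Factor the curvature.** We construct Hilbert-space vectors with

$$
\sigma'(z_i^\top\eta)=\langle\Phi_i,\Psi_\eta\rangle,\qquad\|\Phi_i\|\le1,\qquad
\|\Psi_\eta\|\le\nu:=C(\log M)^2M^{1-1/\overline\alpha}.\tag{6}
$$

Any kernel on $M$ designs that is bounded by $b$ has such a factorization with norm $b\sqrt M$: take $\Phi_i$ to be the coordinate vectors of $\mathbb R^M$. This settles the cube geometry.

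In the Euclidean geometry, split the second integral in (3) at $\Omega=(\log M)/(2B)$. We use $\omega/\sinh(\pi\omega)\le2(1+\omega)e^{-\pi\omega}$. The part above $\Omega$ is bounded by $C(1+\Omega)e^{-\pi\Omega}$. Since $\sqrt M=e^{B\Omega}$, it has factorization norm at most $C(1+\Omega)e^{(B-\pi)\Omega}$.

The part below $\Omega$ is a power series $\sum_jc_ju^{2j}$ with

$$
\nu_0:=\sum_j|c_j|B^{2j}=\int_0^\Omega\frac{\omega\cosh(B\omega)}{\sinh(\pi\omega)}\,d\omega
\le C(1+\Omega)^2\max\{1,e^{(B-\pi)\Omega}\}.
$$

At $u=z_i^\top\eta$, it is the inner product of

$$
\bigoplus_j\big(|c_j|B^{2j}/\nu_0\big)^{1/2}z_i^{\otimes2j}
\quad\text{and}\quad
\bigoplus_j\operatorname{sign}(c_j)\big(|c_j|\nu_0/B^{2j}\big)^{1/2}\eta^{\otimes2j}.
$$

Their norms are at most $1$ and $\nu_0$. Take the direct sum of the two factorizations and rescale by $\sqrt2$. Because $\max\{1,e^{(B-\pi)\Omega}\}=M^{1-1/\overline\alpha}$, this proves (6).

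**2. Choose the signs.** Bansal et al. (2018) prove that any finite family of vectors $y_i$ of norm at most one admits random signs with

$$
\mathbb E\exp\Big\langle v,\sum_is_iy_i\Big\rangle\le e^{20\|v\|^2}\quad\text{for every }v.
$$

Apply this to $y_i=\Phi_i\otimes\bar z_i\otimes\bar z_i$, where $\bar z_i=(\ell V)^{-1/2}z_i$. For fixed $\eta$, each entry of $\sum_is_i\sigma'(z_i^\top\eta)\bar z_i\bar z_i^\top$ is then $C\nu$-subgaussian.

The ball $\mathcal K$ has a $1/M$-net, in its defining norm, of size at most $(1+2BM)^d$. A union bound supplies signs for which every entry is at most $C\nu\sqrt{d\log M}$ in absolute value on the net. Passing to any point of $\mathcal K$ changes an entry by at most one. Finally, the operator norm is at most $d$ times the largest absolute entry. ∎

The deterministic tracker uses the first valid sign vector in a fixed order.

### A.2 Proofs of Propositions 1 and 2

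Consider a halving of buffer $(j,h)$ at time $s$. Its designs have $z^\top V_s^{-1}z\le4^{-j}$, because $V_t$ increases with $t$. Use Lemma 8 with $V=V_s$ and $\ell=4^{-j}$. The halving adds $E(\eta)=\pm2^h\sum_is_i\varphi(z_i^\top\eta)$ to the retained objective, and

$$
-\delta_EV_s\preceq\nabla^2E(\eta)\preceq\delta_EV_s\quad(\eta\in\mathcal K),
\qquad\delta_E=2^h4^{-j}\Gamma.\tag{7}
$$

If class $j$ receives $n_j$ designs, level $h$ receives at most $n_j/2^h$. It is therefore halved at most $n_j/(2^hM)$ times, and only levels $h\le\log_2n$ occur. A design in class $j$ has $4^{-j}\le4\ell_t+1/n$. By (4),

$$
\sum_E\delta_E\le(1+\log_2n)(4D+1)\Gamma/M.\tag{8}
$$

For $M\le n$, the right side is at most $C(d\log n)^CM^{-1/\overline\alpha}$. For $M>n$, no halving occurs. The stated capacity thus ensures $\sum_E\delta_E\le\delta$. Summing (7) proves Proposition 1.

For Proposition 2, apply Lemma 7 to the objective in step 2. The gradient difference is

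$$
\nabla(F_t-C_t)(\mu)-\nabla(F_t-C_t)(a)+\nabla F_t(a)-g.
$$

Integrating Proposition 1 from $a$ to $\mu$ bounds its $V_t^{-1}$-norm by $\delta\|\mu-a\|_{V_t}+\kappa\varepsilon/2$. ∎

### A.3 Proof of Theorem 3

Take $\delta\le\delta_0$, where $\delta_0\le\kappa/2$ is a sufficiently small constant. Proposition 2 and the triangle inequality give

$$
\|\mu-a\|_{V_t}\le2\|\widehat\eta_t-a\|_{V_t}+\varepsilon.\tag{9}
$$

**1. One refit restores the certificate.** If $v$ is a difference of two points of $\mathcal K$, then

$$
\|v\|_{V_t}\le\|v\|_{V_{t-1}}+2B.\tag{10}
$$

Suppose the previous output was accurate, as $\mu_0=\widehat\eta_0=0$ is. After a refit at time $t$, rounding, (10) and (5) give

$$
\|a-\widehat\eta_t\|_{V_t}\le1+\varepsilon+2B+1/\kappa\le C_0\varepsilon.
$$

By (9), the new solution passes the test in step 3 if $\delta_0$ is small enough. Proposition 2 and induction show that every output is accurate.

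**2. Count the refits.** Let $s<t$ be consecutive refit times. By (4), at most $D/\log2$ such pairs have $\det V_t>2\det V_s$. Every other pair has $V_t\preceq2V_s$. For these pairs, the failed test at time $t$, together with (9) and (5), gives

$$
\frac{\kappa\varepsilon}{2\delta}<2\sqrt2\Big(C_0\varepsilon+\frac1\kappa\sum_{s<i\le t}\sqrt{\ell_i}\Big)+\varepsilon.
$$

For small $\delta_0$, the sum is at least $c\varepsilon/\delta$. Since $\sum_{i\le n}\sqrt{\ell_i}\le\sqrt{nD}$, the number of refits is at most

$$
1+D/\log2+C_1\delta\sqrt{nD}/\varepsilon.
$$

**3. Choose the tolerance.** If $R\ge2(1+D/\log2)$, take $\delta=\min\{\delta_0,\varepsilon R/(2C_1\sqrt{nD})\}$. Otherwise take $\delta=\min\{\delta_0,\kappa\varepsilon/(2B\sqrt{n+\lambda})\}$. In the second case the test never fails, because $a=0$ and $\|\mu\|_{V_t}\le B\sqrt{n+\lambda}$.

Both choices use at most $R$ refits and satisfy $1/\delta\le CD(1+\sqrt n/(\varepsilon(R+1)))$. The buffers hold $O(M\log^2n)$ designs of $O(d\log n)$ bits each. The remaining state takes $O(d^2\log n)$ bits. Proposition 1 completes the proof. ∎

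## B Proof of the Lower Bound

Fix $\alpha<\alpha'<\underline\alpha$. Constants in this appendix may depend on both exponents. For $x\in\{\pm1\}^k$ and $A\subseteq[k]$, write $\chi_A(x)=\prod_{i\in A}x_i$. Expectations over $x$ are uniform.

### B.1 High-order coefficients of the logistic function

**Lemma 9.** *Let $p\le k$ be odd positive integers, let $0<b\le k$, and put*

$$
c_b(k,p)=\mathbb E_x\Big[x_1\cdots x_p\,f\Big(\frac bk\sum_{i\le k}x_i\Big)\Big].
$$

*Then*

$$
|c_b(k,p)|\ge\int_0^\pi\sin^p\theta\,\cos^{k-p}\theta\;e^{-\pi k\theta/b}\,d\theta.
$$

*Proof.* Independence gives $\mathbb E[x_1\cdots x_pe^{\mathrm i\theta\sum_ix_i}]=(\mathrm i\sin\theta)^p\cos^{k-p}\theta$. Substituting $\theta=\omega b/k$ in (3), we obtain

$$
c_b(k,p)=\pm\frac kb\int_0^\infty\sin^p\theta\,\cos^{k-p}\theta\;W(\theta)\,d\theta,
\qquad W(\theta)=\frac1{\sinh(\pi k\theta/b)}.
$$

The trigonometric factor is nonnegative on $[0,\pi]$ and changes sign under a shift by $\pi$. Since $W$ decreases,

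$$
\sum_{j\ge0}(-1)^jW(\theta+j\pi)\ge W(\theta)-W(\theta+\pi)\ge(1-e^{-\pi^2})W(\theta)\ge e^{-\pi k\theta/b}.
$$

Fold the integral onto $[0,\pi]$ and use $k/b\ge1$. ∎

### B.2 Probe families

Set $\beta=1$ in the cube geometry. In the Euclidean geometry, let $\beta$ be the largest multiple of $n^{-3}$ not exceeding $(k+1)^{-1/2}$. Every vector in $\beta\{\pm1\}^{k+1}$ is then an admissible design. We only construct streams when $n\ge k^4$, so in the Euclidean case $\beta\sqrt k\to1$.

**Lemma 10.** *For all large $k$ in some arithmetic progression, there are a family $\mathcal A$ of $N$ subsets of $[k]$, each of size at least two, a number $\tau>0$, and a finitely supported random target $\xi\in\mathbb R^k$ with the following properties.*

1. *The padded vector $(\xi,0)$ lies in $(1-c)\mathcal K$.*
2. *We have $N\ge e^{ck}$ and $N^{-1/\alpha'}\le\tau\le N^{-1/2}$. Successive values of $N$ have bounded ratios. Neither $N$ nor $\tau$ depends on $n$.*
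3. *The vector $v(\xi)\in\mathbb R^{\mathcal A}$ defined by*
$$
\mathbb E_x[\chi_A(x)f(\beta x^\top\xi)]=\tau\sqrt N\,v_A(\xi)
$$
*has unit length and satisfies $\mathbb E_\xi[v(\xi)v(\xi)^\top]=I/N$.*

*Proof.* The bound $\tau\le N^{-1/2}$ follows from property 3 and Parseval's identity. We verify the other claims in each geometry.

**Cube geometry.** Let $b=B/2$ and $k=pq$, where $q$ is a large constant and $p$ is odd. Divide $[k]$ into $p$ blocks of size $q$. Let $\mathcal A$ consist of the $N=q^p$ sets with one element in each block. Choose $A_0\in\mathcal A$ uniformly and set $\xi=(b/p)\mathbf 1_{A_0}$. Then $\|\xi\|_1=b$.

The function $f(x^\top\xi)$ depends only on coordinates in $A_0$. Its coefficient at $A\in\mathcal A$ is therefore $c_b(p,p)$ if $A=A_0$, and zero otherwise. Property 3 holds with $\tau=|c_b(p,p)|/\sqrt N$.

Restricting the integral in Lemma 9 to $[\pi/3,2\pi/3]$ gives $|c_b(p,p)|\ge e^{-C_Bp}$, where $C_B$ depends only on $B$. Hence $\tau\ge(e^{C_B}\sqrt q)^{-p}$. Since $\alpha'<2$, this is at least $N^{-1/\alpha'}$ for large enough $q$.

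**Euclidean geometry.** Choose $b<B$, $\rho$ and $s$ so that the ratio in (2), with $b$ replacing $B$, exceeds $\alpha'$. Let $k$ be odd and let $p$ be an odd integer nearest to $\rho k$. Take $\mathcal A$ to be all $p$-element subsets. Set $\xi=by/(\beta k)$, where $y$ is uniform on $\{\pm1\}^k$. Then $\|\xi\|_2\to b$.

The coefficient at $A$ is $c_b(k,p)\chi_A(y)$. Orthogonality of the characters gives property 3 with $\tau=|c_b(k,p)|$. Stirling's formula shows that $k^{-1}\log N$ tends to the numerator in (2). Restricting the integral in Lemma 9 to $[s,s+1/k]$ gives

$$
k^{-1}\log(1/\tau)\le\pi s/b-\rho\log\sin s-(1-\rho)\log\cos s+o(1).
$$

Thus $\tau\ge N^{-1/\alpha'}$ for large $k$. Successive values of $N=\binom kp$ have bounded ratios because $\rho$ is fixed in $(0,1)$. ∎

### B.3 Proof of Theorem 4

Choose the smallest $k$ in Lemma 10 that exceeds a sufficiently large constant and has $N\ge2\cdot10^8S$. Then $N\le CS$ and $k+1\le C\log S\le d$. All designs will vanish beyond coordinate $k+1$. The fit also vanishes there, and discarding those coordinates of an output preserves its accuracy. We therefore work in $\mathbb R^{k+1}$.

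Define

$$
w=\lceil\varepsilon^2\rceil,\qquad L=\lceil k^4\tau^{-2}\rceil,\qquad m=2wL,
$$

$$
T=\big\lceil12(1+B)^2\sqrt{nm}\,\big\rceil,\qquad J=\lfloor n/(2T)\rfloor.
$$

Since $k=O(\log N)$ and $\alpha<\alpha'$, Lemma 10 gives

$$
J+1\ge c\sqrt{n/m}\ge\frac{c\sqrt n\,\tau}{\varepsilon k^2}\ge\frac{c\sqrt n}{\varepsilon S^{1/\alpha}}.\tag{11}
$$

It suffices to construct a random stream that forces $J/10$ expected refits. We may assume $J\ge1$. This implies $m\le n/2$, and in particular $n\ge k^4$.

Put $\Lambda=m\beta^2$. For large $k$, we have $\lambda\le\Lambda/4$ and $B\Lambda\ge1$. Below, $o(1)$ refers to $k\to\infty$, uniformly in $n$, $\varepsilon$, the round, and the tracker.

**1. Hide a vector in the first questions.** Draw $\gamma\sim\mathcal N(0,I_N)$ and define

$$
h_\gamma(x)=N^{-1/2}\sum_{A\in\mathcal A}\gamma_A\chi_A(x).
$$

Each value is standard normal. The event $\mathcal H=\{\max_x|h_\gamma(x)|\le k\}$ therefore has probability at least $1-2^{k+1}e^{-k^2/2}$.

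Given $\gamma$, draw $L$ independent pairs $(x_i,y_i)\in\{\pm1\}^k\times\{\pm1\}$. Here $x_i$ is uniform, and $\mathbb E[y_i\mid x_i,\gamma]$ equals $h_\gamma(x_i)/k$ clipped to $[-1,1]$. Present each design $\beta(x_i,y_i)$ a total of $2w$ times, with $w$ answers of each kind. These repetitions contribute $2w\varphi(\beta(x_i,y_i)^\top\eta)$ to the objective.

On $\mathcal H$, the conditional second-moment matrix of $(x_i,y_i)$ is $I$, since $\mathcal A$ contains no singleton. Its empirical counterpart $\widehat\Sigma$ has conditional mean squared Frobenius error at most $(k+1)^2/L$. Hence, with probability $1-o(1)$,

$$
\mathcal H\text{ holds and }\tfrac12I\preceq\widehat\Sigma\preceq\tfrac32I.\tag{12}
$$

**2. Steer the fit without using the hidden vector.** Draw targets $\xi_1,\dots,\xi_J$ from Lemma 10, independently of each other and of step 1. Put $\xi_0=0$ and define, on $\mathbb R^k$,

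$$
K_0(\xi)=\tfrac\lambda2\|\xi\|_2^2+m\,\mathbb E_x\varphi(\beta x^\top\xi).
$$

Then $\nabla K_0(0)=0$ and $0\preceq\nabla^2K_0\preceq(\Lambda/2)I$. Round $j$ consists of $T$ copies of a design $(u_j,0)$, all with answer one. Set

$$
K_j(\xi)=K_{j-1}(\xi)+T\log(1+e^{-u_j^\top\xi}).
$$

We choose $u_j$ inductively, as a function of $\xi_1,\dots,\xi_j$ only, so that

$$
\|u_j\|_2\le12B\Lambda/T\le1,\qquad\|\nabla K_j(\xi_j)\|_2\le1.\tag{13}
$$

For any $j\le J$, the length bounds in rounds $1,\dots,j$ imply

$$
T\sum_{i\le j}\|u_i\|_2^2\le\frac n2\cdot\frac{144B^2\Lambda^2}{T^2}\le\frac\Lambda2.\tag{14}
$$

Suppose the earlier rounds are defined. By (14), $\nabla^2K_{j-1}\preceq\Lambda I$. The vector $g_j=\nabla K_{j-1}(\xi_j)$ thus has norm at most $1+2B\Lambda\le3B\Lambda$. Consequently $|4g_j^\top\xi_j/T|\le1$. Since $4\sigma(-1)>1$, the intermediate value theorem gives a least $s\in[0,4]$ with

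$$
s\,\sigma(-sg_j^\top\xi_j/T)=1.
$$

The choice $u_j=sg_j/T$ obeys the length bound and makes $\nabla K_j(\xi_j)=0$. Round its coordinates toward zero to multiples of $n^{-3}$. The map $u\mapsto u\,\sigma(-u^\top\xi_j)$ is $(1+B)$-Lipschitz on the unit ball. The resulting gradient therefore has norm at most $T(1+B)\sqrt k\,n^{-3}\le1$. This proves (13).

The stream so far has length $m+JT\le n$. Complete it with zero designs.

**3. Read a sign from an accurate output.** Fix a round $j$ and its final time $t=m+jT$. On (12), inequality (14) gives

$$
(\Lambda/2)I\preceq V_t\preceq3\Lambda I.\tag{15}
$$

The gradient at the target is

$$
G:=\nabla F_t(\xi_j,0)=(\nabla K_j(\xi_j),0)+m\beta\Big[\frac1L\sum_{i\le L}(x_i,y_i)f(\beta x_i^\top\xi_j)-\big(\mathbb E_x[xf(\beta x^\top\xi_j)],0\big)\Big].
$$

Put $Z_j=\gamma^\top v(\xi_j)$, which is standard normal, and $\Delta=\tau/(\beta k)$. Condition on the targets and on $\gamma\in\mathcal H$. By Lemma 10, the bracket has mean $(0,\tau Z_j/k)$. Its mean squared deviation is at most $(k+1)/(4L)\le\tau^2/k^3$. Moreover, $m\beta\tau/k=\Lambda\Delta\to\infty$. Markov's inequality and (13) show that, with probability $1-o(1)$,

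$$
G=\Lambda\Delta\big((0,Z_j)+e\big),\qquad\|e\|_2\le k^{-1/4}.\tag{16}
$$

Let $\mathcal G_j$ be the event that (12) and (16) hold and $0.01\le|Z_j|\le10$. For large $k$, its probability is at least $0.98$.

On $\mathcal G_j$, inequalities (5) and (15) give $\|\widehat\eta_t-(\xi_j,0)\|_2\le C\Delta$. This is exponentially small in $k$, and so is the corresponding $\ell_1$ distance. Thus $\widehat\eta_t$ lies in the interior of $\mathcal K$ and is the unconstrained minimizer. Integrating the Hessian along the segment gives

$$
\widehat\eta_t-(\xi_j,0)=-\bar H^{-1}G,\qquad(\kappa\Lambda/2)I\preceq\bar H\preceq3\Lambda I.
$$

The last coordinate of $\widehat\eta_t$ is therefore $-\Delta(c_jZ_j+o(1))$, where $c_j=\Lambda(\bar H^{-1})_{k+1,k+1}\ge1/3$. An accurate output differs from $\widehat\eta_t$ in Euclidean norm by at most

$$
\varepsilon\sqrt{2/\Lambda}\le\frac1{\beta\sqrt L}\le\frac\Delta k.
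$$

For large $k$, on $\mathcal G_j$, its last coordinate must have the sign of $-Z_j$.

**4. Bound what the retained state can predict.** Condition on the tracker's random string and on $\xi_1,\dots,\xi_{j-1}$. For each state $s\in\{0,1\}^S$ and possible target $\xi$, run round $j$ from state $s$ with that target. Set $P_s(\xi)=0$ if the tracker requests a refit. Otherwise let $P_s(\xi)$ be minus the sign of the last coordinate of its final output. By step 2, these $2^S$ functions do not depend on $\gamma$.

Let $\psi(z)$ be $100z$ clipped to $[-1,1]$, and define

$$
Y_s(\gamma)=\mathbb E_\xi\big[\psi(\gamma^\top v(\xi))P_s(\xi)\big].
$$

Each $Y_s$ is odd, so it has mean zero. Since $\mathbb E[vv^\top]=I/N$,

$$
|Y_s(\gamma)-Y_s(\gamma')|\le100\,\mathbb E_\xi|(\gamma-\gamma')^\top v(\xi)|\le100\|\gamma-\gamma'\|_2/\sqrt N.
$$

Gaussian concentration makes each $Y_s$ subgaussian with variance proxy $10^4/N$. The maximal inequality gives

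$$
\mathbb E\max_sY_s(\gamma)\le100\sqrt{2S\log2/N}\le0.01.
$$

Let $s_j$ be the actual state at the start of round $j$. Earlier refits may make it depend arbitrarily on the history, but $\xi_j$ is independent of $(\gamma,s_j)$. Removing the conditioning, we obtain

$$
\mathbb E[\psi(Z_j)P_{s_j}(\xi_j)]\le0.01.\tag{17}
$$

**5. Count the forced refits.** Let $p_j$ be the probability of a refit during round $j$. By step 3, the product in (17) equals one whenever $\mathcal G_j$ holds, the output is accurate, and the round has no refit. It is always at least $-1$.

On $\mathcal G_j$ the unconstrained fit lies in $\mathcal K$, so the accuracy guarantee applies. The probability that $\mathcal G_j$ holds and the output is inaccurate is therefore at most $1/3$. Hence

$$
0.01\ge1-2(0.02+1/3+p_j),
$$

which gives $p_j\ge1/10$. Summing over rounds yields at least $J/10$ expected refits. Some fixed stream attains this average, and (11) completes the proof. ∎

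## C Proof of Proposition 6

**Low dimension.** The function $f$ is analytic in a neighborhood of $[-B,B]$. Its Chebyshev approximations therefore converge geometrically. Choose a polynomial $P$ of degree $p=O(\log n)$ with $|P-f|\le\kappa\varepsilon_0/n$ on this interval.

Replace $\varphi$ in $F_t$ by an antiderivative of $P$, and output a minimizer over $\mathcal K$. Since $\|z_i\|_{V_t^{-1}}\le1$, Lemma 7 gives accuracy. The new objective is determined by $\sum_i(\frac12-r_i)z_i$ and the design moments of degree at most $p+1$. There are $\binom{d+p+1}{d}$ such moments, each stored exactly in $O(p\log n)$ bits. The total is $n^{o(1)}$ when $d=o(\log n)$.

**A fixed logistic user.** The errors $r_i-\sigma(z_i^\top\eta^\star)$ are conditionally centered and $\frac12$-subgaussian. For such errors and predictable designs, Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-1/n$ and for all $t$,

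$$
\Big\|\sum_{i\le t}z_i\big(r_i-\sigma(z_i^\top\eta^\star)\big)\Big\|_{V_t^{-1}}^2\le\tfrac14\big(\log\det(V_t/\lambda)+2\log n\big).
$$

On this event, (4) and (5) imply

$$
\|\widehat\eta_t-\eta^\star\|_{V_t}\le W:=\kappa^{-1}\Big(\sqrt\lambda B+\tfrac12\sqrt{D+2\log n}\Big)\qquad(0\le t\le n).
$$

Use the buffers of Section 4.1 and output the minimizer of $C_t(\eta)+b_t^\top\eta$ over $\mathcal K$. The vector $b_t$ starts at zero, and each observation adds $(\frac12-r_t)z_t$ to it. When a halving at time $s$ adds a function $E$ to the retained objective, subtract $\nabla E(a_s)$ from this vector, where $a_s$ is the stored previous output. Round once per step as in Section 4.2.

Put $e_t=\|\mu_t-\widehat\eta_t\|_{V_t}$, and suppose all earlier outputs were accurate. For $s\le t$, rounding and (10) give

$$
\|\mu_t-a_s\|_{V_s}\le\|\mu_t-\eta^\star\|_{V_t}+\|a_s-\eta^\star\|_{V_s}\le e_t+2W+\varepsilon+2B+1.
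$$

The surrogate's gradient error at $\mu_t$ is the rounding error plus the sum of $\nabla E(\mu_t)-\nabla E(a_s)$ over past halvings. Lemma 7, (7), and $\sum_E\delta_E\le\delta$ yield

$$
\kappa e_t\le\delta(e_t+2W+\varepsilon+2B+1)+\kappa\varepsilon/2.
$$

Taking $\delta=c/(1+W)$ gives $e_t\le\varepsilon$ and completes the induction. Since $W=O(\sqrt{d\log n})$, Proposition 1 bounds the memory by $C(d\log n)^C$ bits. ∎
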